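# User-Level Label Differential Privacy via Projections: Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label differential privacy, the features of a training set are public and only the labels are protected. Ghazi et al. (2024a) used the features to denoise private gradients by projection. This gave a dimension-free excess risk bound for convex losses when each user holds one example. We determine the optimal dimension-free rate when each of $n$ users holds $m$ examples and all labels of a user are protected together. With $K$ labels, under approximate $\rho$-zCDP in the high-privacy regime and given enough users, the rate is $\Theta\big((\log K/(\rho m))^{1/4}/\sqrt n\big)$, with no further logarithmic factors. This improves the best previous dimension-free bound by a factor of $m^{1/4}$. For $(\varepsilon,\delta)$-DP, our upper and lower bounds differ by a factor of $\log^{1/4}(1/\delta)$. For pure DP, we prove a lower bound that does not decrease with $m$.

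## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) limits what a trained model reveals about any one person. Label DP (Chaudhuri & Hsu, 2011) asks for this protection only for the labels. It suits tasks such as ad conversion prediction, where the learner already knows which advertisements were shown.

Public features allow error bounds that do not depend on the dimension $d$ of the model. LabelDP-Pro (Ghazi et al., 2024a) projects each noisy gradient onto the convex hull of the gradients that the features could produce. After the number of steps is optimized, its main bound (Lemma 4 and Table 4 there) gives excess empirical risk of order $(\varepsilon n)^{-1/3}$, up to logarithms. Ghazi et al. (2024b) improved this to $(\varepsilon n)^{-1/2}$ using private multiplicative weights.

Both bounds protect a single label, whereas a user typically contributes many. Ghazi et al. (2024a) study this user-level setting experimentally, without a risk bound. Group privacy converts an item-level bound by replacing $(\varepsilon,n)$ with $(\varepsilon/m,nm)$, so it gains nothing from the additional examples. Algorithms designed for user-level DP do gain from $m$, but their error grows with $\sqrt d$ (Asi & Liu, 2024). We show how much can be gained from $m$ with no dependence on $d$.

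Our contributions are the following, stated for unit diameter and unit Lipschitz constant.

- We give a user-level $(\varepsilon,\delta)$-label DP algorithm whose excess population risk, given $n\gtrsim\log(1/\delta)/\varepsilon$ users, is
$$O\left(\frac{(\log K\cdot\log(1/\delta))^{1/4}}{m^{1/4}\sqrt{\varepsilon n}}\right).$$
The loss need not be smooth, and the same bound holds for empirical risk (Theorem 8).
- The labels enter only through a Gaussian width. The result therefore also covers regression, which Ghazi et al. (2024a) left for future work.
- We prove a lower bound for every $n,m,K,d$. In high dimension it matches our algorithm up to a constant under approximate zCDP, and up to $\log^{1/4}(1/\delta)$ under $(\varepsilon,\delta)$-DP (Theorem 9).
- Under pure DP, or with too few users, the error is $\Omega(\min\{1,\sqrt{\log K/(\varepsilon n)}\})$ however large $m$ is (Theorem 10).

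Appendix A discusses related work and the origins of the techniques.

## 2 Learning with User-Level Label Differential Privacy

Let $\mathcal K\subset\mathbb R^d$ be closed and convex, with diameter at most $R$. The loss $\ell(w;x,y)$ is convex in $w\in\mathcal K$. We fix subgradients $g(w;x,y)$ of Euclidean norm at most $C$. All maps are assumed measurable.

A dataset $D=((x_{ui},y_{ui}))_{u\in[n],i\in[m]}$ has $N=nm$ examples. We write $\mathcal L_D$ for its average loss, and $\mathcal L_{\mathcal D}$ for the expected loss under a distribution $\mathcal D$. For population risk, the examples are i.i.d. from $\mathcal D$. For empirical risk, we assume that $D$ is *exchangeable*: its law is invariant under permutations of the $N$ examples. One instance is an arbitrary set of examples assigned to users at random. When $m=1$, the empirical risk bound holds for every fixed $D$. Privacy always holds for all datasets.

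**Definition 1 (Label width).** The loss has *label width* $\omega\ge1$ if, for all $w,x$ and $Z\sim\mathcal N(0,I_d)$,
$$\mathbb E\sup_y\langle Z,g(w;x,y)\rangle^2\le\omega^2C^2 .$$

With $K$ labels we may take $\omega^2=4\ln(2K)$. This follows from Jensen's inequality, since $\mathbb Ee^{X^2/4}\le\sqrt2$ for a centered Gaussian $X$ of variance at most $1$. For a differentiable model with $d_{\rm out}$ outputs, the gradients at $(w,x)$ lie in the row space of the model's Jacobian. We may then take $\omega^2=d_{\rm out}$ for any label set.

### 2.1 User-Level Label Differential Privacy

Two distributions $Q,Q'$ are *$(\varepsilon,\delta)$-indistinguishable* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ for all events $E$, and likewise with $Q,Q'$ exchanged. They are *$(\rho,\delta)$-close* if
$$Q=(1-\delta)Q_0+\delta Q_1,\qquad Q'=(1-\delta)Q_0'+\delta Q_1',$$
where, for every $\gamma>1$, both Rényi divergences of order $\gamma$ between $Q_0$ and $Q_0'$ are at most $\gamma\rho$.

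**Definition 2.** Two datasets are *adjacent* if they have the same features and differ only in the labels of one user. An algorithm is *$(\varepsilon,\delta)$-LabelDP* if its output laws on adjacent datasets are $(\varepsilon,\delta)$-indistinguishable. It is *$(\rho,\delta)$-LabelCDP* if they are $(\rho,\delta)$-close.

The second notion is the $\delta$-approximate $\rho$-zCDP of Bun & Steinke (2016) for this adjacency. Throughout, $L=\ln(1/\delta)$, and $O,\Omega,\Theta$ hide only absolute constants.

### 2.2 Gaussian and Laplace Mechanisms

We use three known facts. The first two are from Bun & Steinke (2016).

**(F1)** Suppose two adaptive processes release Gaussian vectors. Given any common past, suppose their $t$-th releases have the same covariance and have means at Mahalanobis distance at most a fixed $\mu_t$. Then the two transcripts are $(\sum_t\mu_t^2/2,0)$-close.

**(F2)** A $(\rho,0)$-close pair is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-indistinguishable. An $(\varepsilon,\delta)$-indistinguishable pair is $(\varepsilon^2/2,\delta)$-close. Both relations are preserved by post-processing, and their parameters add under adaptive composition.

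**(F3)** Let $\delta<1/2$, and let a real statistic have sensitivity $\Delta$. Adding Laplace noise of scale $\Delta/\varepsilon$, conditioned to have magnitude at most $\frac\Delta\varepsilon\ln(1+\frac{e^\varepsilon-1}{2\delta})$, is $(\varepsilon,\delta)$-DP (Geng et al., 2020). For $\varepsilon\le1$, this magnitude is at most $2\Delta\ln(1/\delta)/\varepsilon$.

## 3 The Algorithm

We rescale so that $R=C=1$, except in the statements of the theorems.

### 3.1 Projection-Based Denoising in Shells

Fix $w$, and let $z_u=\frac1m\sum_i g(w;x_{ui},y_{ui})$. Typically these vectors lie within $O(1/\sqrt m)$ of one another. Discarding the exceptions causes bias, while a radius that contains every user costs a logarithmic factor in the noise. We therefore split the mean into shells. Outer shells need more noise, but they involve few users, so projection removes more of that noise.

For a radius $r$, define
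$$f_u(r)=\frac{|\{v:\|z_u-z_v\|>r\}|}{n},\qquad \psi_u(r)=\max\{0,1-2f_u(r)\},\qquad c(r)=\frac{\sum_u\psi_u(r)z_u}{\sum_u\psi_u(r)},$$
with $c(r)=0$ if the denominator vanishes. Let $\beta_r=\frac1n\sum_uf_u(r)$ be the fraction of ordered pairs of users at distance more than $r$.

Let $r_s=2^s\cdot100/\sqrt m$, and let $S\ge0$ be the least integer with $r_S\ge2$. Put
$$h_0=c(r_0),\qquad h_s=c(r_s)-c(r_{s-1})\quad(1\le s\le S).$$
Then $\sum_sh_s=\frac1n\sum_uz_u=:g_D(w)$, which is a subgradient of $\mathcal L_D$. We measure the disagreement among users by
$$\beta(D,w)=\beta_{r_0},\qquad V(D,w)=\frac1{n^2}\sum_{u,v}\frac{\|z_u-z_v\|^4}{r_0^4}.$$
If $m=1$, then $S=0$, $\beta\equiv0$ and $V\le1$.

Let $A_{ui}$ be the closed convex hull of the vectors $\pm g(w;x_{ui},y)$, over all labels $y$. The set
$$A=\Big\{\frac1N\sum_{u,i}a_{ui}v_{ui}\ :\ v_{ui}\in A_{ui},\ a_{ui}\ge0,\ \frac1N\sum_{u,i}a_{ui}^2\le1\Big\}$$
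is compact, convex and symmetric. It depends only on $w$ and the *multiset* of features. With $\|v\|_A=\inf\{t>0:v\in tA\}$, define
$$\mathsf{Den}_\tau(\tilde h)=\arg\min_v\ \|\tilde h-v\|^2+\tau\|v\|_A^2 .$$
This is a projection onto an adaptively chosen multiple of $A$. With $K$ labels it is a convex program in $NK$ variables.

The gradient estimate at noise level $\sigma$ is
$$\hat g_\sigma(w)=\sum_{s=0}^S\mathsf{Den}_{12^s\sigma\omega}(\tilde h_s),\qquad \tilde h_s=h_s+\mathcal N(0,9^s\sigma^2I_d).$$
Each call uses fresh noise. The *transcript* of a run is the list of all the vectors $\tilde h_s$ that it draws.

### 3.2 Bias Reduction via Random Noise Levels

Splitting the privacy budget equally over all steps leaves a large bias in every step. We instead draw the noise level at random and use a telescoping estimator. For a budget $\mu\le1$, let
$$\alpha=\alpha(n,m,\mu)=\sqrt{\frac{\omega}{\mu n\sqrt m}}\ \ge\ \frac1{\sqrt N}.$$
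Let $J$ be the largest integer with $4^J\le1/(20000\alpha^2)$. Call a sequence of levels $j_t\in\{0,\dots,J\}$ *affordable* if $\sum_{t:j_t\ge1}16^{j_t}\le4\cdot16^J$.

**Algorithm 1.** *Input:* dataset $D$, center $w_0\in\mathcal K$, regularization $\lambda>0$, budget $\mu$.

1. If $J<1$, return $w_0$. Otherwise set $T=8^J$, $w_1=w_0$ and $\mathcal K'=\{w\in\mathcal K:\|w-w_0\|\le1/\lambda\}$.
2. Draw $j_1,\dots,j_T$ independently, with $\Pr[j_t=j]=8^{-j}$ for $1\le j\le J$, and $j_t=0$ otherwise. Redraw the whole sequence until it is affordable.
3. For $t=1,\dots,T$:
   - If $j_t=0$, set $G_t=0$. If $j_t=j\ge1$, set $G_t=8^j(\hat g^{(j)}-\hat g^{(j-1)})$. Here $\hat g^{(0)}=0$, and $\hat g^{(j)}=\hat g_\sigma(w_t)$ with $\sigma=4^{-j}/\omega$ for $j\ge1$.
   - Set $w_{t+1}=\mathsf{Proj}_{\mathcal K'}\big(w_t-\eta_t(G_t+\lambda(w_t-w_0))\big)$, where $\eta_t=\frac4{\lambda(t+1)}$.
4. Return $\bar w=\sum_{t\le T}tw_t/\sum_{t\le T}t$.

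In step 2, the sum defining affordability has mean $8^J\sum_{j=1}^J2^j\le2\cdot16^J$. Each draw is therefore affordable with probability at least $1/2$.

### 3.3 Localization and the Final Test

The full algorithm has parameters $\mu,\varepsilon_0\in(0,1]$. If $m\ge2$, we require
$$\delta\le1/N,\qquad \mu^2\le1/L,\qquad n\ge256L/\varepsilon_0. \tag{1}$$
Fix $w^{(0)}\in\mathcal K$. If $\alpha>1/4$, we output $w^{(0)}$. Otherwise we compute a candidate as follows.

**Empirical risk.** Run a single phase: Algorithm 1 on $D$, with center $w^{(0)}$, regularization $\lambda=\alpha$ and budget $\mu$.

**Population risk.** Assume $m=2^b$; discarding examples beforehand achieves this and changes $\alpha$ by a constant factor. Let $P=\lceil\log_4(1/\alpha)\rceil$. Since $N^{-1/2}\le\alpha\le1/4$, we have $2^P\le2N^{1/4}\le N$. Form disjoint datasets $D_1,\dots,D_P$ from fixed positions:

- For $p\le b$, $D_p$ takes $m2^{-p}$ examples from every user. One example per user remains.
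- For $p>b$, $D_p$ takes the remaining example from $\lfloor N2^{-p}\rfloor$ users.

Thus $D_p$ has $N_p\ge N2^{-p-1}$ examples. In phase $p$, run Algorithm 1 on $D_p$ with center $w^{(p-1)}$, regularization $\lambda_p=8^p\alpha$ and budget $\mu_p=2^{-p}\mu$. Call the result $w^{(p)}$. The candidate is $w^{(P)}$.

**Test.** If $m=1$, output the candidate. Otherwise let $\beta_{\max}$ be the largest value of $\beta$ over all phases and their iterates $w_1,\dots,w_T$, each evaluated on the dataset of its phase. Draw $\nu$ as in (F3), with sensitivity $2/n$ and parameters $(\varepsilon_0,\delta/2)$. Output the candidate if $\beta_{\max}+\nu\le3/32$, and output $w^{(0)}$ otherwise.

By (1), $|\nu|\le8L/(\varepsilon_0n)\le1/32$. So the test always accepts when $\beta_{\max}\le1/16$, and always rejects when $\beta_{\max}>1/8$.

Put $q=\lceil L\rceil$. Condition (1) forces $L\ge1$. Hence the parameters $(n,m,\mu)$ of every phase satisfy
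$$m=1,\qquad\text{or}\qquad q\ge\ln(nm),\quad n\ge128q,\quad q\mu^2\le2. \tag{2}$$

### 3.4 Privacy Analysis

The vectors $h_s$ have low sensitivity only where users mostly agree. For datasets $D,D'$, define the *hybrid run* as the run on $D$, except that the $h_s$ are computed from $D'$ at every iterate with $\beta(D,w_t)>1/8$. The next lemma is proved in Appendix B.1.

**Lemma 3.** *Fix $w_0$, $\lambda$ and an affordable sequence of levels. Let $D,D'$ have the same multiset of features and differ in the data of at most $k$ users, where $1\le k\le n/16$ or $m=1$. Then the transcripts of the hybrid run and of the run on $D'$ are $(k^2\mu^2/2,0)$-close.*

**Lemma 4.** *The full algorithm is $(\rho,\delta)$-LabelCDP if $\mu=\varepsilon_0=\sqrt\rho$. For $\varepsilon\le1$, it is $(\varepsilon,\delta)$-LabelDP if $\mu=\varepsilon/(4\sqrt{\ln(2/\delta)})$ and $\varepsilon_0=\varepsilon/2$.*

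*Proof.* Let $D,D'$ be adjacent. Condition on the levels, which are independent of the data. Replace every phase on $D$ by its hybrid run, still evaluating the test on $D$. This does not change the output law. Indeed, with shared randomness the two executions agree up to the first iterate with $\beta>1/8$, and if there is such an iterate then both tests reject.

By Lemma 3 with $k=1$ and composition over phases, the hybrid transcript and the transcript on $D'$ are $(\mu^2/2,0)$-close. A transcript and the features determine all iterates. Given the iterates, $\beta_{\max}$ has sensitivity $2/n$: one user belongs to at most $2n$ ordered pairs, and phases with fewer than $n$ users have $\beta\equiv0$. Both claims follow from (F2) and (F3). For the second, note that $\mu^2/2+\mu\sqrt{2\ln(2/\delta)}\le\varepsilon/2$. ∎

## 4 Bounds for Convex Risk Minimization

The proofs for this section are in Appendices B and C. We begin with the counterpart of Lemma 4 of Ghazi et al. (2024a). Although the noise grows from shell to shell, the total error is governed by the innermost noise level.

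**Lemma 5.** *If $\beta(D,w)\le1/4$, then $\mathbb E\|\hat g_\sigma(w)-g_D(w)\|^2=O\big(\sigma\omega(1+V(D,w))\big)$.*

We must also show that users agree at the iterates, which depend on the data. The usual argument replaces a user by an independent copy and appeals to privacy. It does not apply here, because the iterates may reveal the features. We instead exchange examples between users, which leaves the denoiser unchanged.

**Lemma 6.** *Let $m\ge2$, let $D$ be exchangeable, and assume (2). Fix affordable levels $j_1,\dots,j_{t-1}$. Let $E_t$ be the event that $\beta(D,w_{t'})\le1/16$ for all $t'<t$. Then*
$$\mathbb E[\mathbf 1_{E_t}V(D,w_t)]\le1,\qquad \Pr[E_t\text{ and }\beta(D,w_t)>1/16]\le e^{-5q}.$$

**Lemma 7.** *Assume (2), and let $D$ be exchangeable if $m\ge2$. For $F(w)=\mathcal L_D(w)+\frac\lambda2\|w-w_0\|^2$, Algorithm 1 satisfies*
$$\mathbb E\big[F(\bar w)-\min_{\mathcal K}F\big]=O(\alpha^2/\lambda).$$
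*The probability that $\beta(D,w_t)>1/16$ for some $t\le T$ is at most $e^{-3q}$, and is zero if $m=1$.*

These lemmas give the main result.

**Theorem 8 (Upper bound).** *Let the loss have label width $\omega$. Let $\rho,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, with $\delta\le1/(nm)$ if $m\ge2$.*

*(a) Suppose that $m=1$, or that $\rho\le1/L$ and $n\ge256L/\sqrt\rho$. There is a $(\rho,\delta)$-LabelCDP algorithm with expected excess population risk*
$$O\left(RC\sqrt{\frac{\omega}{n\sqrt{\rho m}}}\right).$$

*(b) Suppose that $m=1$, or that $n\ge512L/\varepsilon$. There is an $(\varepsilon,\delta)$-LabelDP algorithm with expected excess population risk*
$$O\left(RC\sqrt{\frac{\omega\sqrt L}{\varepsilon n\sqrt m}}\right).$$

*The same bounds are achievable for excess empirical risk on exchangeable datasets, and on every dataset when $m=1$.*

**Theorem 9 (Lower bound).** *Let $n,m,d\ge1$, $K\ge2$, $\rho\in(0,1]$ and $\delta\le1/(n\sqrt m)$. There is a $C$-Lipschitz linear loss with $K$ labels, on a ball of diameter $R$ in $\mathbb R^d$, with the following property. Every $(\rho,\delta)$-LabelCDP algorithm has, for some $\mathcal D$, expected excess population risk*
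$$\Omega\left(RC\min\left\{1,\ \frac{\sqrt d}{n\sqrt{\rho m}},\ \frac{(\ln K)^{1/4}}{\sqrt n\,(\rho m)^{1/4}}\right\}\right).$$
*By (F2), this applies to $(\varepsilon,\delta)$-LabelDP with $\rho=\varepsilon^2/2$. For empirical risk, the bound holds after subtracting $RC/\sqrt{nm}$.*

**Theorem 10 (Pure DP, or few users).** *Let $K\ge2$ and $0\le\delta\le e^{-\varepsilon n}/(4n)$. There is a loss of the same kind, in dimension $O(\varepsilon n+\log K)$, with the following property. For every $m$, every $(\varepsilon,\delta)$-LabelDP algorithm has, for some $\mathcal D$, expected excess population risk $\Omega\big(RC\min\{1,\sqrt{\ln K/(\varepsilon n)}\}\big)$.*

**Table 1.** Excess risk with $K$ labels under $(\varepsilon,\delta)$-LabelDP, divided by $RC$. All entries are capped at a constant, and the lower bounds are for large $d$. The first two rows concern empirical risk.

| Method | Excess risk |
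|---|---|
| AltConv, $m=1$ (Ghazi et al., 2024a) | $\tilde O\big((L\log K)^{1/6}/(\varepsilon n)^{1/3}\big)$ |
| Ghazi et al. (2024b), with group privacy | $\tilde O\big((L\log K)^{1/4}/\sqrt{\varepsilon n}\big)$ |
| Asi & Liu (2024), features also private | $\tilde O\big(1/\sqrt{nm}+\sqrt d/(\varepsilon n\sqrt m)\big)$ |
| **Theorem 8** | $O\big((L\log K/m)^{1/4}/\sqrt{\varepsilon n}\big)$ |
| **Theorem 9** | $\Omega\big((\log K/m)^{1/4}/\sqrt{\varepsilon n}\big)$ |
| **Theorem 10** ($\delta=0$) | $\Omega\big(\sqrt{\log K/(\varepsilon n)}\big)$ |

The first row is obtained from the AltConv bound by inserting the usual per-coordinate noise $C\sqrt{TL}/(\varepsilon n)$, adding the optimization error $RC/\sqrt T$, and choosing the best $T$.

Under the conditions of Theorem 8(a), with $\delta\le1/(nm)$ and $d\ge n\sqrt{\rho m\ln K}$, Theorems 8 and 9 show that the minimax excess population risk is
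$$\Theta\left(RC\min\left\{1,\ \frac1{\sqrt n}\Big(\frac{\ln K}{\rho m}\Big)^{1/4}\right\}\right).$$
Additional examples thus reduce the error at the rate $m^{-1/4}$, compared with $m^{-1/2}$ without privacy. For smaller $d$, the middle term of Theorem 9 applies. Up to logarithms, it is the privacy cost that Asi & Liu (2024) achieve while also protecting the features.

Theorem 10 shows that the condition $n\gtrsim L/\varepsilon$ is needed. If $\delta\le1/(4n)^2$ and $n\le L/(2\varepsilon)$, the error cannot tend to zero as $m$ grows.

## 5 Conclusions and Future Work

Projection-based denoising attains the optimal dimension-free rate for user-level label privacy under approximate zCDP. For $(\varepsilon,\delta)$-DP, we have not determined whether the factor $L^{1/4}$ is necessary. The gain from $m$ requires statistically similar users, since $m$ copies of one example carry no additional information; intermediate degrees of heterogeneity are not covered here. The algorithm solves polynomially many convex programs, but its constants are large and we have not evaluated it experimentally.

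## A Related Work

For one example per user, Ghazi et al. (2021) proved dimension-free bounds that are polynomial in $K$. Ghazi et al. (2024a) obtained logarithmic dependence on $K$ through projections, and Ghazi et al. (2024b) obtained the $n^{-1/2}$ rate up to logarithmic factors. The latter is the strongest earlier dimension-free bound that we know for general convex losses. Chua et al. (2026) treat the local model.

User-level convex optimization with private features was studied by Levy et al. (2021), Bassily & Sun (2023), Ghazi et al. (2023a), Asi & Liu (2024) and Lowy (2026). All of these rates are polynomial in $d$. Ghazi et al. (2023b) convert any item-level DP algorithm into a user-level one that needs about $\sqrt m$ times fewer users. A saving of that size corresponds to our exponent $m^{-1/4}$. Their conversion is stated for algorithms that also protect the features. It is computationally inefficient and loses a factor of about $L^{3/2}/\varepsilon$ in the number of users.

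Several of our ingredients come from earlier work:

- Denoising by projection, with error controlled by Gaussian width, is due to Nikolov et al. (2013).
- Weighting users by their number of neighbors follows Tsfadia et al. (2022) and Asi & Liu (2024). The final test is a form of propose-test-release (Dwork & Lei, 2009).
- Bassily & Sun (2023) and Asi & Liu (2024) use privacy to prove concentration at adaptive iterates. Lowy (2026) uses it to control the average squared bias in regularized SGD. The weighted averaging is from Lacoste-Julien et al. (2012).
- Random telescoping is multilevel Monte Carlo (Blanchet & Glynn, 2015; Asi et al., 2021). Ghazi et al. (2024c) applied it to private projection estimators of sparse gradients, with random batch sizes.
- Localization is due to Feldman et al. (2020).
- The lower bounds combine block instances as in Ghazi et al. (2021; 2024b) with fingerprinting (Bun et al., 2014; Dwork et al., 2015) and packing (Hardt & Talwar, 2010).

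The main additions here are the separately denoised shells of Lemma 5 and the feature-preserving exchange argument of Lemma 6.

## B Proofs of the Upper Bound

### B.1 Sensitivity (Lemma 3)

**Lemma 11.** *Let $n\ge8$. If $\beta_r\le1/4$ for $z_1,\dots,z_n$, then replacing one vector changes $c(r)$ by at most $28r/n$.*

*Proof.* Replace $z_1$, and mark the new quantities with primes. Put $W=\sum_u\psi_u$, so that $W\ge n(1-2\beta_r)\ge n/2$. For $u\ne1$ we have $|\psi_u-\psi_u'|\le2/n$. Some $u_0\ne1$ has $\psi_{u_0}\ge(n/2-1)/(n-1)>2/n$, and hence $\psi'_{u_0}>0$ as well.

Translate so that $z_{u_0}=0$. A point of positive weight is within $r$ of more than half of the points. Any two such points therefore have a common neighbor. So in either list, every point of positive weight has norm at most $2r$. It follows that
$$\Big\|\sum_u\psi_uz_u-\sum_u\psi_u'z_u'\Big\|\le4r+n\cdot\frac2n\cdot2r=8r,\qquad |W-W'|\le3,\qquad\|c'\|\le2r .$$
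Hence $\|c-c'\|\le(8r+|W-W'|\,\|c'\|)/W\le28r/n$. ∎

*Proof of Lemma 3.* The two runs use the same denoisers, so a common past transcript gives a common iterate $w$. If $\beta(D,w)>1/8$, their next releases have the same law.

Otherwise, pass from $D$ to $D'$ one user at a time. Each change moves $\beta_{r_0}$ by at most $2/n$. So if $k\le n/16$, every dataset on the way has $\beta_{r_s}\le\beta_{r_0}\le1/4$. Lemma 11 then gives
$$\|h_s-h_s'\|\le42k\,2^sr_0/n .$$
This also holds when $m=1$, since $h_0$ is then the ordinary mean.

For one call at noise level $\sigma$, the squared Mahalanobis distance is therefore at most
$$\Big(\frac{42kr_0}{n\sigma}\Big)^2\sum_{s\ge0}(4/9)^s\le\Big(\frac{60kr_0}{n\sigma}\Big)^2 .$$
For $\sigma=4^{-j}/\omega$, the right side equals $(6000k\mu\alpha^2)^216^j$. A step of level $j$ makes at most two calls, at levels at most $j$. Over an affordable sequence, the total is at most $8\cdot16^J(6000k\mu\alpha^2)^2\le k^2\mu^2$. Now apply (F1). ∎

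### B.2 Error of the Gradient Estimate (Lemma 5)

We first bound the error of one denoising step. By Cauchy–Schwarz, the support function $H$ of $A$ satisfies
$$H(\xi)^2\le\frac1N\sum_{u,i}\sup_y\langle\xi,g(w;x_{ui},y)\rangle^2 .$$
Thus $\mathbb EH(\xi)^2\le\sigma^2\omega^2$ for $\xi\sim\mathcal N(0,\sigma^2I_d)$. Let $v=\mathsf{Den}_\tau(h+\xi)$. Comparing the objective at $v$ and at $h$ gives
$$\|v-h\|^2\le\tau\|h\|_A^2-2\langle\xi,h\rangle+2\langle\xi,v\rangle-\tau\|v\|_A^2 .$$
Since $\langle\xi,v\rangle\le H(\xi)\|v\|_A$, the last two terms sum to at most $H(\xi)^2/\tau$. Taking expectations,
$$\mathbb E\|\mathsf{Den}_\tau(h+\xi)-h\|^2\le\tau\|h\|_A^2+\sigma^2\omega^2/\tau. \tag{3}$$

We next bound $\|h_s\|_A$. For real numbers $a_u$, the definition of $A$ gives
$$\Big\|\frac1n\sum_ua_uz_u\Big\|_A^2\le\frac1n\sum_ua_u^2 .$$
Fix $r\ge r_0$. Let $\bar\psi=\frac1n\sum_u\psi_u(r)\ge1-2\beta_r\ge1/2$ and $\pi_u=\psi_u(r)/\bar\psi$. Then $c(r)=\frac1n\sum_u\pi_uz_u$. Because $\psi_u^2\le\psi_u$,
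$$\frac1n\sum_u\pi_u^2\le\frac1{\bar\psi}\le2,\qquad\frac1n\sum_u(\pi_u-1)^2\le\frac1{\bar\psi}-1\le4\beta_r .$$
Hence $\|h_0\|_A^2\le2$ and $\|c(r)-g_D(w)\|_A\le2\sqrt{\beta_r}$. For $s\ge1$, the triangle inequality and Markov's inequality give
$$\|h_s\|_A^2\le16\beta_{r_{s-1}}\le256\cdot16^{-s}V .$$

Apply (3) with noise level $3^s\sigma$ and $\tau=12^s\sigma\omega$. Shell $s$ has mean squared error at most
$$\sigma\omega\big(12^s\|h_s\|_A^2+(3/4)^s\big)\le256\,\sigma\omega(1+V)(3/4)^s .$$
The square roots of these bounds form a convergent geometric series. Minkowski's inequality completes the proof. ∎

### B.3 Agreement at Adaptive Iterates (Lemma 6)

Fix $1\le k\le q$ and pairs $(u_1,v_1),\dots,(u_k,v_k)$ made of $2k$ distinct users. Let
$$\phi(D,w)=\prod_{a=1}^k\frac{\|z_{u_a}-z_{v_a}\|^4}{r_0^4}.$$
We claim that
$$\mathbb E[\mathbf 1_{E_t}\phi(D,w_t)]\le10^{-4k}. \tag{4}$$

For $\zeta\in\{\pm1\}^{k\times m}$, form $D^\zeta$ by exchanging the $i$-th examples of $u_a$ and $v_a$ whenever $\zeta_{ai}=-1$. By exchangeability, we may compute the left side of (4) with $D^\zeta$ in place of $D$, for a uniform independent $\zeta$.

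Fix $D$ and $\zeta$. The datasets $D^\zeta$ and $D$ have the same multiset of features, and differ in at most $2k\le n/16$ users. On $E_t$, the run on $D^\zeta$ agrees with the hybrid run for $(D^\zeta,D)$ up to $w_t$. By Lemma 3, the Rényi divergence of order $2$ of this hybrid run from the run on $D$ is at most $4k^2\mu^2$. Cauchy–Schwarz therefore gives
$$\mathbb E_{\text{run on }D^\zeta}\big[\mathbf 1_{E_t}\phi(D^\zeta,w_t)\big]\le e^{2k^2\mu^2}\Big(\mathbb E_{\text{run on }D}\,\phi(D^\zeta,w_t)^2\Big)^{1/2}. \tag{5}$$

On the right side, $w_t$ does not depend on $\zeta$. For fixed $w$, the differences $z_{u_a}-z_{v_a}$ in $D^\zeta$ are independent over $a$. Each has the form $\frac1m\sum_i\zeta_{ai}e_i$ with fixed vectors $\|e_i\|\le2$. We use
$$\mathbb E\Big\|\sum_i\zeta_ie_i\Big\|^8\le105\Big(\sum_i\|e_i\|^2\Big)^4 .$$
This is the scalar Khintchine inequality, extended to vectors by applying Minkowski's inequality in $L_4$ to the sum of squared coordinates. Consequently
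$$\mathbb E_\zeta\,\phi(D^\zeta,w)^2\le\big(105\cdot4^4/100^8\big)^k\le(164\cdot10^{-8})^{2k}.$$
Average (5) over $\zeta$, using Jensen's inequality and $k\mu^2\le2$. The result is at most $(164e^4\cdot10^{-8})^k\le10^{-4k}$, which proves (4).

Averaging (4) with $k=1$ over all pairs gives the first claim of the lemma.

For the second, suppose that $\beta(D,w_t)>1/16$. Then more than $n^2/16$ ordered pairs are at distance more than $r_0$. Choosing fewer than $q$ pairs excludes at most $4qn\le n^2/32$ ordered pairs that share a user with them. So at least $(n^2/32)^q$ sequences of $q$ disjoint pairs have $\phi\ge1$. There are at most $n^{2q}$ sequences in all. By (4) and Markov's inequality, the probability in question is at most $(32\cdot10^{-4})^q\le e^{-5q}$. ∎

### B.4 Regularized Empirical Risk (Lemma 7)

Let $w^\star$ minimize $F$ over $\mathcal K$. Strong convexity gives
$$\lambda\|w^\star-w_0\|^2\le\mathcal L_D(w_0)-\mathcal L_D(w^\star)\le\|w^\star-w_0\|,$$
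so $w^\star\in\mathcal K'$. Since $\mathcal L_D$ is $1$-Lipschitz, $F(w_0)-F(w^\star)\le1/(2\lambda)$, and $F-F(w^\star)\le2/\lambda$ on $\mathcal K'$. If $J<1$, then $\alpha=\Omega(1)$ and we are done. Otherwise $4^{-J}=O(\alpha^2)$ and $T\le\alpha^{-3}\le N^{3/2}$.

Call a run *bad* if $\beta(D,w_t)>1/16$ for some $t\le T$. This cannot happen when $m=1$. For $m\ge2$, Lemma 6 and a union bound over the first such $t$ bound its probability by $Te^{-5q}\le e^{-3q}\le\alpha^2$. Bad runs thus contribute $O(\alpha^2/\lambda)$ to the expectation.

For the other runs, first consider independent levels, with no redrawing. Let $\chi_t$ be the indicator that $j_1,\dots,j_{t-1}$ is affordable and that $\beta(D,w_{t'})\le1/16$ for all $t'\le t$. Then $\chi_{t+1}\le\chi_t$, and $\chi_t$ is determined by $D$ and the steps before $t$. Write $\mathbb E_t$ for expectation given these, and $V_t=V(D,w_t)$. Conditioning on the first $t-1$ levels and applying Lemma 6 gives $\mathbb E[\chi_tV_t]\le1$. For $m=1$ this bound is immediate.

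Suppose $\chi_t=1$. Lemma 5 gives $\mathbb E_t\|\hat g^{(j)}-g_D(w_t)\|^2=O((1+V_t)4^{-j})$, and this is also true for $j=0$. By telescoping, $\mathbb E_tG_t=\mathbb E_t\hat g^{(J)}$. The bias $b_t=\mathbb E_tG_t-g_D(w_t)$ and the second moment therefore satisfy
$$\|b_t\|^2=O\big((1+V_t)4^{-J}\big),\qquad \mathbb E_t\|G_t\|^2=\sum_{j=1}^J8^j\,\mathbb E_t\|\hat g^{(j)}-\hat g^{(j-1)}\|^2=O\big((1+V_t)2^J\big).$$

Let $\Delta_t=\|w_t-w^\star\|^2$. We use nonexpansiveness of the projection, strong convexity of $F$, the bound $\lambda\|w_t-w_0\|\le1$, and $|\langle b_t,w_t-w^\star\rangle|\le\lambda\Delta_t/4+\|b_t\|^2/\lambda$. Together they give
$$F(w_t)-F(w^\star)\le\Big(\frac1{2\eta_t}-\frac\lambda4\Big)\Delta_t-\frac{\mathbb E_t\Delta_{t+1}}{2\eta_t}+\frac{\|b_t\|^2}\lambda+\eta_t\big(\mathbb E_t\|G_t\|^2+1\big).$$
Multiply by $t\chi_t$, take expectations, and use $\chi_{t+1}\le\chi_t$:
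$$\mathbb E\big[t\chi_t(F(w_t)-F(w^\star))\big]\le\frac\lambda8\,\mathbb E\big[t(t-1)\chi_t\Delta_t-(t+1)t\,\chi_{t+1}\Delta_{t+1}\big]+O\Big(\frac{t4^{-J}+2^J}\lambda\Big).$$
The first term telescopes over $t$, and $2^J=T4^{-J}$. By convexity and $\chi_T\le\chi_t$,
$$\mathbb E\big[\chi_T(F(\bar w)-F(w^\star))\big]=O(4^{-J}/\lambda).$$

The actual algorithm conditions the levels on being affordable, an event of probability at least $1/2$. On this event, $\chi_T=1$ for every run that is not bad. The integrand is nonnegative, so conditioning costs a factor of at most $2$. ∎

### B.5 Proof of Theorem 8

Choose $\mu,\varepsilon_0$ as in Lemma 4. For $m\ge2$, the hypotheses of the theorem imply (1). Privacy follows from Lemma 4, so it remains to bound the excess risk by $O(\alpha)$.

Excess risk is always at most $1$, so we may assume $\alpha\le1/4$. By Lemma 7 and a union bound over at most $N$ phases, the test rejects with probability at most $Ne^{-3q}\le\alpha$. It therefore suffices to analyze the candidate.

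**Empirical risk.** With $\lambda=\alpha$, Lemma 7 gives
$$\mathbb E\big[\mathcal L_D(\bar w)-\min\mathcal L_D\big]\le\mathbb E\big[F(\bar w)-\min F\big]+\lambda/2=O(\alpha).$$

**Population risk.** Let $v_p$ be the exact minimizer of the regularized objective of phase $p$, and let $v_0$ minimize $\mathcal L_{\mathcal D}$. The dataset $D_p$ is independent of $(w^{(p-1)},v_{p-1})$. If it has $n_p$ users with $m_p$ examples each, then $n_p\sqrt{m_p}\ge N_p/\sqrt m$. Hence $\alpha(n_p,m_p,\mu_p)^2\le2\cdot4^p\alpha^2$. Lemma 7 and strong convexity give
$$\mathbb E\|w^{(p)}-v_p\|^2=O(4^p\alpha^2/\lambda_p^2)=O(16^{-p}).$$
This bound is trivially true for $p=0$.

Replacing one example of $D_p$ changes the objective by a $(2/N_p)$-Lipschitz function, so it moves $v_p$ by at most $2/(\lambda_pN_p)$. Exchanging that example with an independent copy (Bousquet & Elisseeff, 2002) gives $\mathbb E[\mathcal L_{\mathcal D}(v_p)-\mathcal L_{D_p}(v_p)]\le2/(\lambda_pN_p)$. Comparing the objective at $v_p$ and at $v_{p-1}$, we obtain
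$$\mathbb E\big[\mathcal L_{\mathcal D}(v_p)-\mathcal L_{\mathcal D}(v_{p-1})\big]\le\frac{\lambda_p}2\mathbb E\|v_{p-1}-w^{(p-1)}\|^2+\frac2{\lambda_pN_p}=O\Big(2^{-p}\alpha+\frac{4^{-p}}{\alpha N}\Big).$$
Since $\alpha^2\ge1/N$, the sum over $p$ is $O(\alpha)$. Finally,
$$\mathbb E\big[\mathcal L_{\mathcal D}(w^{(P)})-\mathcal L_{\mathcal D}(v_P)\big]\le\mathbb E\|w^{(P)}-v_P\|=O(4^{-P})=O(\alpha).\qquad∎$$

## C Proofs of the Lower Bounds

By scaling, let $\mathcal K$ be the unit ball and $C=1$. Choose integers $k,B\ge1$ with $2^k\le K$ and $Bk\le d$. Identify $2^k$ of the labels with $\{\pm1\}^k$, and give any other label zero loss. Split the first $Bk$ coordinates of $w$ into blocks $w_1,\dots,w_B\in\mathbb R^k$. The feature $x$ is uniform on $[B]$, and
$$\ell(w;x,y)=-\langle w_x,y\rangle/\sqrt k .$$
Given $x=b$, the label has independent coordinates with mean vector $\theta_b\in[-1,1]^k$. The excess population risk of $w$ is
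$$\frac{\|\theta\|-\langle w,\theta\rangle}{B\sqrt k}. \tag{6}$$

### C.1 Proof of Theorem 9

Put $\Lambda=n\sqrt{\rho m}$, and set
$$k=\min\{\lfloor\log_2K\rfloor,d\},\qquad B=\min\{\lfloor d/k\rfloor,\lceil\Lambda/\sqrt k\rceil\},\qquad\gamma=\tfrac1{200}\min\{1,B\sqrt k/\Lambda\}.$$
Draw the coordinates of $\theta$ independently and uniformly from $[-\gamma,\gamma]$. Then $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt{Bk}=\gamma\sqrt{Bk}/2$. We condition on all the features throughout.

**Removing frequent features.** Let $N_b$ be the number of examples with feature $b$. At most $B/100$ blocks have $N_b>100N/B$. Let $w$ be the output of the algorithm, and let $\tilde w$ be $w$ with these blocks set to zero. Then $\langle w-\tilde w,\theta\rangle\le\gamma\sqrt{Bk}/10$.

**The fingerprinting identity.** Define $\phi_u\in\mathbb R^{Bk}$ by
$$(\phi_u)_{ba}=\frac{\gamma^2-\theta_{ba}^2}{1-\theta_{ba}^2}\sum_{i:\,x_{ui}=b}\big((y_{ui})_a-\theta_{ba}\big).$$
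The prefactor lies in $[0,\gamma^2]$, so $\mathbb E\|\phi_u\|\le\gamma^2\sqrt{mk}$. Differentiating the likelihood of the labels gives
$$(\gamma^2-\theta_{ba}^2)\,\frac{\partial}{\partial\theta_{ba}}\mathbb E[\tilde w_{ba}\mid\theta]=\sum_u\mathbb E[\tilde w_{ba}(\phi_u)_{ba}\mid\theta].$$
Integrate by parts over $[-\gamma,\gamma]$, where the boundary terms vanish, and sum over coordinates:
$$2\,\mathbb E\langle\tilde w,\theta\rangle=\sum_u\mathbb E\langle\tilde w,\phi_u\rangle. \tag{7}$$

**Using privacy.** If $Q,Q'$ are $(\rho,\delta)$-close, their main components have $\chi^2$-divergence at most $e^{2\rho}-1\le7\rho$. By Cauchy–Schwarz, every bounded function $Z$ satisfies
$$\mathbb E_QZ-\mathbb E_{Q'}Z\le\sqrt{7\rho\,\mathbb E_{Q'}Z^2}+2\delta\sup|Z|. \tag{8}$$

Let $\tilde w^{(u)}$ be defined like $\tilde w$, after independently resampling the labels of user $u$. It has the same law as $\tilde w$, and given $\theta$ it is independent of $\phi_u$. Thus $\mathbb E\langle\tilde w^{(u)},\phi_u\rangle=0$, and
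$$\sum_u\mathbb E\langle\tilde w^{(u)},\phi_u\rangle^2\le\gamma^4\sum_{u,i}\mathbb E\|\tilde w_{x_{ui}}\|^2=\gamma^4\,\mathbb E\sum_bN_b\|\tilde w_b\|^2\le\frac{100\gamma^4N}B .$$
For each $u$, apply (8) to $Z=\langle\cdot,\phi_u\rangle$, conditionally on $\theta$ and both datasets. Then take expectations, sum over $u$, and use Cauchy–Schwarz. With (7) and $\delta n\sqrt m\le1$, this gives
$$2\,\mathbb E\langle\tilde w,\theta\rangle\le\gamma^2\Big(\frac{27\Lambda}{\sqrt B}+2\sqrt k\Big)\le\frac{\gamma\sqrt{Bk}}5 .$$

**Conclusion.** We have shown that $\mathbb E\langle w,\theta\rangle\le\gamma\sqrt{Bk}/5$. By (6), the excess risk averaged over $\theta$ and the features is at least
$$\frac{0.3\gamma}{\sqrt B}=\Omega\big(\min\{B^{-1/2},\sqrt{Bk}/\Lambda\}\big).$$
Since $B\le1+\Lambda/\sqrt k$ and $Bk\ge\min\{d/2,\Lambda\sqrt k\}$, this is $\Omega(\min\{1,\sqrt d/\Lambda,k^{1/4}/\sqrt\Lambda\})$. If $k=d$, the third term is at least the minimum of the first two and can be dropped. Otherwise $k=\Theta(\ln K)$. In both cases some $\theta$ attains the claimed bound.

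For empirical risk, write $\mathcal L_D(w)=-\langle w,\hat v\rangle$ and $v=\mathbb E[\hat v\mid\theta]$, now averaging over the features too. For each $\theta$, we have $\mathbb E\|\hat v\|\ge\|v\|$ and $\mathbb E\langle w,\hat v-v\rangle\le\mathbb E\|\hat v-v\|\le1/\sqrt N$. So the expected excess empirical risk is at least the expected excess population risk minus $1/\sqrt N$. ∎

### C.2 Proof of Theorem 10

Let $k=\lfloor\log_2K\rfloor$, $B=\lceil8(\varepsilon n+2)/k\rceil$ and $d=Bk$. Draw $\theta$ uniformly from $\{\pm1\}^d$, so that the label of feature $b$ is exactly $\theta_b$. Let $E_\theta=\{w:\langle w,\theta\rangle\ge\sqrt d/2\}$. By Hoeffding's inequality, a fixed $w$ in the unit ball lies in $E_\theta$ with probability at most $e^{-d/8}$.

Fix the features, and compare with a dataset whose labels do not depend on $\theta$. Whatever the value of $m$, the two datasets differ in at most $n$ users. Group privacy gives
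$$\Pr[w\in E_\theta]\le e^{\varepsilon n}\big(e^{-d/8}+n\delta\big)\le e^{-2}+\tfrac14<\tfrac12 .$$
By (6), the expected excess risk is at least $1/(4\sqrt B)=\Omega(\min\{1,\sqrt{k/(\varepsilon n)}\})$ on average over $\theta$, and hence for some $\theta$. ∎
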